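# Billiards and the Error of Data-driven Regularizations for CT Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear reconstruction for computerized tomography (CT) can be learned by training one weight per singular function of the Radon transform, or by training the filter of the filtered back-projection. We ask which approach is more accurate in the absence of discretization errors. For images with a power-law local spectrum, including random ellipses, both errors have the same order in the noise level. Their ranking depends on the billiard flow in the field of view. If this flow is ergodic, the learned spectral filter asymptotically does no better than a two-parameter Tikhonov filter, and it loses to back-projection whenever the images have preferred orientations. On a square it never wins. On a disc it always wins for isotropic data. We compute the exact leading constants for back-projection, for the best linear reconstruction, and for the spectral filter on ergodic domains and discs.

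**Keywords:** Inverse Problems, Learned Regularization, Computerized Tomography, Billiards

## 1 Introduction

In CT, an image $u$ supported in a field of view $\Omega\subset\mathbb R^2$ is to be recovered from
$$f^\delta=Au+\nu ,$$
where $A:L^2(\Omega)\to L^2(\mathbb R\times[0,\pi])$ is the Radon transform. We take $\nu$ to be white noise of level $\delta$, independent of $u$. The operator $A$ is compact and injective, with singular system $(\sigma_n,u_n,v_n)$. Kabri et al. [1] train two architectures for this problem, the spectral regularization
$$R(f;g)=\sum_n g_n\langle f,v_n\rangle u_n \tag{1}$$
and the filtered back-projection
$$R(f;\rho)=A^*\mathcal F_{\text{1-D}}^{-1}\big(\rho\,\mathcal F_{\text{1-D}}f\big), \tag{2}$$
whose bounded filter $\rho(r,\theta)$ depends on frequency and angle. As in their experiments, $A^*$ back-projects onto $\Omega$. Training minimizes the mean squared error
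$$\mathcal E(R)=\mathbb E\|u-RAu\|^2+\delta^2\|R\|_{\rm HS}^2 .$$
We write $e_{\rm svd}(\delta)$, $e_{\rm fbp}(\delta)$ and $e_{\rm lin}(\delta)$ for its infimum over (1), over (2) and over all linear maps. The first is attained at
$$\overline g_n=\frac{\sigma_n\Pi_n}{\sigma_n^2\Pi_n+\delta^2},\qquad \Pi_n=\mathbb E\langle u,u_n\rangle^2. \tag{3}$$

In the experiments of [1], the spectral approach has the smaller error, and the difference is attributed to discretization. This leaves a natural question: *which architecture is better for the continuous problem?*

In this work, we answer it for small noise. The fine detail of the images is described by a function $m(x,\omega)$ of position and direction, which for random ellipses is the density of edges. Each architecture can only exploit an average of $m$. Back-projection sees the average over positions. The spectral filter sees at most the average along the trajectories of a billiard ball in $\Omega$. The better method therefore depends on the shape of the field of view, even if the images vanish near its boundary. The precise statements are Theorem 7 and Corollary 9.

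## 2 Related Work

Optimal spectral filters were studied in [2], and their convergence as regularization methods in [1, 3]. The closest quantitative results we know are the convergence rates of Burger et al. [4], which start from assumptions such as a prescribed decay of $\Pi_n$. Optimized back-projection filters are treated in [5, 6]. The best affine reconstruction is identified in [7], and gaps between it and variational methods with a misspecified noise model are established in [8]. Experiments show that learned frames can outperform the singular basis in CT [9]. For a different inverse problem, they show that learning need not improve on a closed-form diagonal regularizer [10]. To our knowledge, neither the leading constants for (1) and (2) nor their ranking have been determined.

The limiting form of the best linear reconstruction is the nonstationary Wiener filter known from signal processing [11]. Phase space descriptions of noise in CT appear in [12].

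The relation between eigenfunctions and billiards comes from quantum ergodicity for the Laplacian [13, 14]. See [15] for non-ergodic flows and [16] for rational polygons. Here the relevant operator $A^*A$ is nonlocal and of negative order. Ivrii [17] treats reflection for positive fractional powers of the Laplacian and lists negative powers among open problems. We prove the averaged reflection law that we need directly. We also use Berezin's convexity argument to obtain a phase space form of the eigenvalue asymptotics in [18], and the difference quotient method of Savaré [19] to control the boundary.

## 3 Spectral Regularizations in Phase Space

In this section we describe what an operator that is diagonal in the singular basis can do at high frequencies.

### 3.1 Operator and data

Let $\Omega$ be a bounded connected Lipschitz domain whose boundary consists of finitely many $C^\infty$ arcs. Functions and operators on $\Omega$ are extended by zero. We write $\hat u(\xi)=\int e^{-ix\cdot\xi}u\,dx$, $D=-i\nabla$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Complex reconstructions are allowed, since taking real parts preserves each architecture and does not increase the error.

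The formula $\widehat{Vf}(r\vec\theta)=\sqrt{2\pi/|r|}\,\mathcal F_{\text{1-D}}f(r,\theta)$ defines a unitary map onto $L^2(\mathbb R^2)$. By the central slice theorem, $VA=\sqrt{2\pi}\,|D|^{-1/2}1_\Omega$. Hence
$$A^*A=2\pi K,\qquad K=1_\Omega|D|^{-1}1_\Omega,\qquad Ku_n=\lambda_n^{-1}u_n,\qquad \lambda_n=2\pi/\sigma_n^2 .$$
We fix any real orthonormal basis $(u_n)$ of eigenfunctions. If $\Omega$ is a disc, we centre it at the origin and take each $u_n$ to be a radial function times $\cos j\varphi$ or $\sin j\varphi$.

Cutting off the kernel $(2\pi|x|)^{-1}$ smoothly outside a large ball gives $K=1_\Omega k(D)1_\Omega$. Here $k$ is a smooth real symbol of order $-1$, and $k-|\xi|^{-1}$ decays rapidly at infinity together with its derivatives.

The functions $\lambda_n^{1/2}u_n$ are orthonormal in $H=\dot H^{-1/2}(\mathbb R^2)$, so Bessel's inequality gives
$$\sum_n\lambda_n|\langle v,u_n\rangle|^2\le\|v\|_{H^{1/2}}^2,\qquad \sum_n\lambda_n|\hat u_n(\xi)|^2\lesssim\langle\xi\rangle . \tag{4}$$
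The second bound is the first applied to a smoothly truncated plane wave.

Let $u$ be a real random image with $\mathbb E\|u\|^2<\infty$, and let $C$ be the operator with kernel $\mathbb E[u(x)u(y)]$. Its local power spectrum is
$$c(x,\xi)=\int\mathbb E[u(x)u(y)]\,e^{-i(x-y)\cdot\xi}\,dy .$$

**Assumption 1.** The images are supported in a fixed compact set $\Omega_0\subset\Omega$. There are $\beta\in(2,4)$ and a function $m\ge0$ on $\Omega\times S^1$, not almost everywhere zero, such that
$$|c(x,\xi)|\lesssim\langle\xi\rangle^{-\beta},\qquad \lim_{\lambda\to\infty}\lambda^\beta c(x,\lambda\omega)=m(x,\omega)\quad\text{for a.e. }(x,\omega).$$

This assumption is in force throughout, and Section 5.1 gives examples. It implies that $m$ is bounded and even in $\omega$, and that
$$\mathbb E|\hat u(\xi)|^2=\int c(x,\xi)\,dx\lesssim\langle\xi\rangle^{-\beta}. \tag{5}$$
We introduce a resolution $h$ by $\delta^2=2\pi h^{\beta+1}$ and set
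$$K_h=K/h,\qquad C_h=h^{-\beta}C,\qquad a(x,\xi)=|\xi|^{-\beta}m(x,\xi/|\xi|).$$

### 3.2 Symbols

We use the standard pseudodifferential calculus [20, Chapters 4 and 9], with
$$\operatorname{Op}_h(t)f(x)=(2\pi)^{-2}\int e^{ix\cdot\xi}\,t(x,h\xi)\hat f(\xi)\,d\xi .$$
Put $\|T\|_h=2\pi h\|T\|_{\rm HS}$ and $\tau_h(T)=(2\pi h)^2\operatorname{tr}T$, so that $\|\operatorname{Op}_h(t)\|_h=\|t\|_{L^2}$. For $t\in L^2(\mathbb R^4)$ we write $T_h\sim t$ if $\|T_h-\operatorname{Op}_h(t)\|_h\to0$ as $h\to0$.

If $T_h\sim t$ and $T_h'\sim t'$, and if $\phi(x)$ and $\psi(\xi)$ are bounded, then
$$T_h^*\sim\bar t,\qquad \phi T_h,\ T_h\phi\sim\phi t,\qquad \psi(hD)T_h,\ T_h\psi(hD)\sim\psi t,\qquad \tau_h(T_hT_h')\to\int tt'. \tag{6}$$
The first rule is standard for $t\in C_c^\infty$ and extends by density. The others follow from it, because left multiplication by $\phi$ and right multiplication by $\psi(hD)$ act exactly on symbols.

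Let $\mathcal P=\Omega\times\mathbb R^2$. Let $\mathcal D$ be the span of the products $\phi(x)\psi(\xi)$ with $\phi\in C_c^\infty(\Omega)$ and $\psi\in C_c^\infty(\mathbb R^2\setminus0)$. For Hilbert–Schmidt operators $G_h$ on $L^2(\Omega)$ we write $G_h\rightharpoonup\gamma$ if
$$\tau_h(G_h\operatorname{Op}_h(t))\to\int_{\mathcal P}\gamma t\qquad\text{for all }t\in\mathcal D .$$
If $\|G_h\|_h$ is bounded, weak compactness in $L^2$ gives such a limit along a subsequence. In that case $\|\gamma\|_{L^2(\mathcal P)}\le\liminf\|G_h\|_h$, and $\tau_h(G_hT_h)\to\int_{\mathcal P}\gamma t$ whenever $T_h\sim t$.

Finally, let $F(h\Lambda)=\sum_nF(h\lambda_n)\langle\cdot,u_n\rangle u_n$ and $N(\lambda)=\#\{n:\lambda_n\le\lambda\}$.

**Lemma 1.**

(a) Let $(M_h,\mu)$ be $(K_h,|\xi|^{-1})$ or $(C_h,a)$. If $T_h\sim t\in L^2(\mathcal P)$ and $F\in C([0,\infty])$, then $F(M_h)T_h\sim F(\mu)t$. If $T_h=\operatorname{Op}_h(t)$ with $t\in\mathcal D$, it suffices that $F(z)/(1+z)\in C([0,\infty])$.

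(b) We have $N(\lambda)\lesssim\lambda^2$, and $F(h\Lambda)\sim1_\Omega F(|\xi|)$ for $F\in C_c([0,\infty))$.

*Proof.* (a) Let $t=\phi\psi\in\mathcal D$, and let $\psi_1\in C_c^\infty(\mathbb R^2\setminus0)$ equal one near $\operatorname{supp}\psi$. Then
$$M_h\operatorname{Op}_h(t)=M_h\psi_1(hD)\phi\,\psi(hD)+O(h^\infty),$$
and the same holds with $1_\Omega h^{-1}k(D)$ in place of $K_h$. Now $h^{-1}k(\xi/h)\psi_1\to\psi_1/|\xi|$ uniformly, while $C_h\psi_1(hD)\sim a\psi_1$ by dominated convergence. In both cases (6) gives $M_h\operatorname{Op}_h(t)\sim\mu t$.

Since $M_h\ge0$, it follows that $(1+M_h)^{-1}\operatorname{Op}_h((1+\mu)t)\sim t$. The space $(1+\mu)\mathcal D$ is dense in $L^2(\mathcal P)$, because $\mu$ is locally bounded on $\{\xi\ne0\}$. So the claim holds for $F(z)=(1+z)^{-1}$, hence for its powers, and hence for all $F\in C([0,\infty])$ by Weierstrass' theorem. For the last assertion, apply this to $(1+M_h)\operatorname{Op}_h(t)$.

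(b) Let $\Theta(z)=(z-\eta)_+$ with $\eta>0$. The number $1/(h\lambda_n)$ is the mean of $|h\xi|^{-1}$ under the probability density $(2\pi)^{-2}|\hat u_n|^2$, and $\sum_n|\hat u_n|^2=|\Omega|$. Jensen's inequality gives
$$\tau_h(\Theta(K_h))\le|\Omega|\int\Theta(1/|\xi|)\,d\xi=\pi|\Omega|/\eta .$$
Taking $h=1$ and $\eta=1/(2\lambda)$ bounds $N(\lambda)$.

With $Q_h=\Theta(K_h)^{1/2}$ and $q=1_\Omega\Theta(1/|\xi|)^{1/2}$, the same inequality says that $\|Q_h\|_h\le\|q\|_{L^2}$. By (a), $\tau_h(Q_h\operatorname{Op}_h(t)\operatorname{Op}_h(t'))\to\int qtt'$ for $t,t'\in\mathcal D$, so $Q_h\rightharpoonup q$. Weak convergence and the norm bound give $Q_h\sim q$. For small $\eta$, the function $\tilde F(z)=F(1/z)/\Theta(z)^{1/2}$, extended by zero, lies in $C([0,\infty])$. Apply (a) to $F(h\Lambda)=\tilde F(K_h)Q_h$. ∎

### 3.3 Billiard invariance

A chord is a maximal open segment in $\Omega$. A function on $\Omega\times S^1$ is *billiard invariant* if it is constant along almost every directed chord and keeps its value at almost every specular reflection.

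**Proposition 2.** Let $G_h=\sum_n\gamma_{n,h}\langle\cdot,u_n\rangle u_n$ with $|\gamma_{n,h}|\le1$. Suppose that $\|G_h\|_h$ is bounded and $G_h\rightharpoonup\gamma$ along a sequence $h\to0$. Then $\gamma_r(x,\omega)=\gamma(x,r\omega)$ is billiard invariant for almost every $r>0$.

*Proof.* From $|\tau_h(G_hT_hT_h')|\le\|T_h\|_h\|T_h'\|_h$ we obtain $|\gamma|\le1$.

*Step 1: an exact identity.* Let $X$ be a real $C_c^\infty$ vector field whose flow $\Phi_t$ preserves $\Omega$, and let $\phi\in C_c^\infty(\mathbb R^2)$. Put
$$U_tv=v\circ\Phi_t,\qquad B_h=\phi U_h,\qquad Q_h=h^{-2}[k(D),B_h].$$
Since $B_h$ commutes with $1_\Omega$, we have $1_\Omega Q_h1_\Omega=h^{-2}[K,B_h]$. Therefore
$$\langle Q_hu_n,u_n\rangle=0\qquad\text{for all }n. \tag{7}$$

*Step 2: localization in frequency.* We have
$$[k(D),B_h]=[k(D),\phi]U_h+\phi\int_0^hU_{h-t}[k(D),X\cdot\nabla]U_t\,dt .$$
The commutators on the right have orders $-2$ and $-1$, and $U_t$ is uniformly bounded on $H^{-1}$ and $L^2$ for $|t|\le1$. Hence
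$$|\langle Q_hv,w\rangle|\lesssim\|v\|_*\|w\|_*,\qquad \|v\|_*:=\|(1+h^{-1}\langle D\rangle^{-1})v\|. \tag{8}$$

Let $F\in C_c((0,\infty))$. Let $\psi\in C_c^\infty(\mathbb R^2\setminus0)$ be real and equal to one near $\{|\xi|\in\operatorname{supp}F\}$. We claim that
$$h^2\sum_{h\lambda_n\in\operatorname{supp}F}\|(1-\psi(hD))u_n\|_*^2\to0. \tag{9}$$
On $|h\xi|\ge\eta$ the weight in $\|\cdot\|_*$ is at most $1+1/\eta$, so this part tends to zero by Lemma 1(b) and (6). For $\eta\le1$, (4) bounds the remaining part by a constant times
$$h^2\int_{|\xi|<\eta/h}h^{-2}\langle\xi\rangle^{-2}\cdot h\langle\xi\rangle\,d\xi\lesssim\eta .$$
This proves (9). The sum has $O(h^{-2})$ terms, and $\|\psi(hD)u_n\|_*\lesssim1$. Thus (7)–(9) and the Cauchy–Schwarz inequality give
$$\tau_h\big(G_hF(h\Lambda)\,\psi(hD)Q_h\psi(hD)\big)\to0. \tag{10}$$

*Step 3: the limit.* We have exactly $B_h\psi(hD)=\operatorname{Op}_h(b_h\psi)$, where $b_h=\phi\,e^{i(\Phi_h(x)-x)\cdot\xi/h}$. Moreover,
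$$b_h\psi\to b\psi\ \text{ in }C_c^\infty,\qquad b=\phi\,e^{iX\cdot\xi}. \tag{11}$$
Near $\operatorname{supp}\psi$, the semiclassical symbol of $h^{-1}k(D)$ is $|\xi|^{-1}+O(h^\infty)$. The commutator formula therefore yields
$$\psi(hD)Q_h\psi(hD)\sim i\psi^2|\xi|^{-3}\,\xi\cdot\nabla_xb .$$
By (10), $\int_{\mathcal P}\gamma F(|\xi|)|\xi|^{-3}\xi\cdot\nabla_xb=0$. Replace $X$ by $sX$ and differentiate $j$ times at $s=0$. As $F$ is arbitrary, for almost every $r$ we get
$$\int_{\Omega\times S^1}\gamma_r\ \omega\cdot\nabla_x\big(\phi\,(X\cdot\omega)^j\big)\,dx\,d\omega=0,\qquad j\ge0. \tag{12}$$
By separability, the exceptional set of $r$ can be chosen independently of $\phi$, $X$ and $j$.

*Step 4: transport and reflection.* First take $\phi$ and $X$ supported in $\Omega$, with $X$ constant near $\operatorname{supp}\phi$. The functions $(X\cdot\omega)^j$ span the polynomials in $\omega$, so $\omega\cdot\nabla_x\gamma_r=0$. Thus $\gamma_r$ is constant on almost every chord. For $y\in\partial\Omega$, let $\gamma_r(y,\omega)$ be its value on the chord with direction $\omega$ that starts or ends at $y$.

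Next take $\phi$ and $X$ supported near an interior point of a boundary arc. Let $X$ be tangent to the arc and equal to the unit tangent $\mathbf t$ on $\partial\Omega\cap\operatorname{supp}\phi$. Let $\mathbf n$ be the outer normal and $\omega_\pm=p\,\mathbf t\pm\sqrt{1-p^2}\,\mathbf n$. Integrating (12) along chords and using $|\omega\cdot\mathbf n|\,d\omega=dp$ gives
$$\int_{\partial\Omega}\phi(y)\int_{-1}^1p^j\big(\gamma_r(y,\omega_+)-\gamma_r(y,\omega_-)\big)\,dp\,dy=0 .$$
Since $\phi$ and $j$ are arbitrary, $\gamma_r(y,\omega_+)=\gamma_r(y,\omega_-)$ almost everywhere. ∎

### 3.4 Coefficients of smooth images

The low frequencies of $u$ carry much more energy than those of size $1/h$. Through the boundary they also contribute to the coefficients with large $\lambda_n$, and we have to bound this contribution.

**Lemma 3.** For real $z\in H^2(\mathbb R^2)$ and $\lambda\ge2$,
$$\sum_{\lambda_n\ge\lambda}\langle z,u_n\rangle^2\lesssim\lambda^{-2}\log\lambda\ \|z\|_{H^2}^2 .$$

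*Proof.* We may assume that $\|z\|_{H^2}=1$ and that $\lambda$ is large. Let $H_\Omega$ be the closure of real $L^2(\Omega)$ in $H$. Its norm is equivalent to that of $H^{-1/2}$. By (4), $w=\sum_n\lambda_n\langle z,u_n\rangle u_n$ lies in $H_\Omega$ and $\|w\|_H\le1$. For $f\in H_\Omega$ we have $\langle w,f\rangle_H=\langle z,f\rangle$, and hence
$$\|w-f\|_H^2=\|f\|_H^2-\|w\|_H^2-2\langle z,f-w\rangle. \tag{13}$$

The cone condition and a partition of unity provide a $C_c^\infty$ vector field $X$ with $\operatorname{dist}(\Phi_{-t}(\overline\Omega),\Omega^c)\ge2t$ for small $t>0$. For $|y|\le t$, take $f=(U_tw)(\cdot-y)\in H_\Omega$. The operator $k(D)X\cdot\nabla+(X\cdot\nabla)^*k(D)$ has order $-1$, so
$$\|f\|_H^2=\langle k(D)U_tw,U_tw\rangle=\|w\|_H^2+O(t).$$
Moving the flow and the translation onto $z$ gives $\langle z,f-w\rangle=O(t)$. Thus (13) yields
$$\|w-(U_tw)(\cdot-y)\|_H^2\lesssim t\qquad(|y|\le t). \tag{14}$$
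In particular $\|w-w(\cdot-y)\|_H^2\lesssim|y|$, so the dyadic Fourier pieces of $w$ are uniformly bounded in $L^2$.

Let $\varphi_t$ be a standard mollifier supported in $|y|\le t$, and put $f_t=\varphi_t*U_tw\in L^2(\Omega)$. By (14),
$$\|w-f_t\|_H^2\lesssim t,\qquad \|f_t\|^2\lesssim\|\varphi_t*w\|^2+t^{-1}\|w-U_tw\|_H^2\lesssim\log(1/t).$$
With $t=1/\lambda$ we conclude that
$$\sum_{\lambda_n\ge\lambda}\lambda_n\langle z,u_n\rangle^2\le2\|w-f_t\|_H^2+2\lambda^{-1}\|f_t\|^2\lesssim\lambda^{-1}\log\lambda .$$
Dividing by $\lambda$ proves the claim. ∎

Fix $\chi\in C_c^\infty([0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$, and write $\chi_r=\chi(|hD|/r)$.

**Lemma 4.** For $\eta,r>0$, with a constant independent of both,
$$\limsup_{h\to0}\ h^{2-\beta}\sum_{h\lambda_n\ge\eta}\mathbb E\langle\chi_ru,u_n\rangle^2\lesssim\eta^{-2}r^{4-\beta}.$$
Moreover, $\sum_{\lambda_n\ge\lambda}\Pi_n\lesssim\lambda^{2-\beta}$ for all $\lambda>0$.

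*Proof.* Let $\zeta\in C_c^\infty(\Omega)$ be real and equal to one near $\Omega_0$. Put $p(\xi)=(1-\chi(|\xi|))|\xi|$ and $v=\chi_ru$. Then
$$v=k(D)\zeta p(D)v+z,\qquad z=(1-kp)(D)v+k(D)(1-\zeta)p(D)\chi_ru .$$
The function $1-kp$ is Schwartz, and the operators $p(D)\chi_r$ are uniformly of order one for $h\le r$. Pseudolocality therefore gives $\|z\|_{H^2}\lesssim\|u\|$. Since
$$\langle v,u_n\rangle=\lambda_n^{-1}\langle\zeta p(D)v,u_n\rangle+\langle z,u_n\rangle,$$
(5) and Lemma 3 bound the sum by a constant times $(h/\eta)^2\big((r/h)^{4-\beta}+\log(\eta/h)\big)$. This proves the first claim, as $\beta<4$. For the second, take $\eta=r=1$ and $h=1/\lambda$, and estimate $(1-\chi_1)u$ by (5). For bounded $\lambda$ it follows from $\mathbb E\|u\|^2<\infty$. ∎

## 4 Error of the Learned Regularizations

For a Hilbert–Schmidt reconstruction $R$, put $G=RA$ and define $S$ on $L^2(\Omega)$ by $Su_n=\sqrt{2\pi h}\,Rv_n$. Then $G=SK_h^{1/2}$. The rescaled error is
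$$\mathcal E_h(R):=(2\pi)^2h^{2-\beta}\mathcal E(R)=\|(1-G)C_h^{1/2}\|_h^2+2\pi h\|R\|_h^2. \tag{15}$$
The last term is at least $\|S\|_h^2$, with equality for (1). We show that the limit of (15) is the functional
$$J(\gamma)=\int_{\mathcal P}\big(|1-\gamma|^2a+|\gamma|^2|\xi|\big)\,dx\,d\xi .$$

### 4.1 Lower bounds

**Proposition 5.** Suppose that $\mathcal E_h(R_h)$ tends to a finite limit along a sequence $h\to0$. Then, along a subsequence, $R_hA\rightharpoonup\gamma$ with $J(\gamma)\le\lim\mathcal E_h(R_h)$.

If the $R_h$ have the form (2), then $\gamma$ does not depend on $x$. If they are given by (1) and (3), then almost every $\gamma_r$ is billiard invariant.

*Proof.* The operators $Y_h=(1-G_h)C_h^{1/2}$ and $S_h$ are bounded in $\|\cdot\|_h$. Along a subsequence, $Y_h\rightharpoonup y$ and $S_h\rightharpoonup s$ with $\|y\|^2+\|s\|^2\le\lim\mathcal E_h(R_h)$. Lemma 1(a) gives $G_h\rightharpoonup\gamma:=s|\xi|^{-1/2}$. The inequality follows once we show that $y=(1-\gamma)\sqrt a$.

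Let $T_h=\operatorname{Op}_h(t)$ and $T_h'=\operatorname{Op}_h(t')$ with $t,t'\in\mathcal D$. These operators are uniformly bounded on $L^2$. For $F(z)=\sqrt z/(1+z)$ and $0<\eta<1$, consider
$$Z_h=Y_h(1+C_h)^{-1}T_h-\big(1-S_h\min(K_h,\eta^{-1})^{1/2}\big)F(C_h)T_h .$$
This formula shows that $\|Z_h\|_h\lesssim\eta^{-1/2}$. Without the truncation of $K_h$ the operator $Z_h$ would vanish, so its rank is at most $N(\eta/h)\lesssim\eta^2h^{-2}$. Consequently
$$|\tau_h(Z_hT_h')|\lesssim h\sqrt{\operatorname{rank}Z_h}\ \|Z_h\|_h\lesssim\eta^{1/2}.$$
If $|\xi|>\eta$ on $\operatorname{supp}t$, Lemma 1(a) gives
$$\tau_h(Z_hT_h')\to\int_{\mathcal P}\frac{y-(1-\gamma)\sqrt a}{1+a}\,tt' .$$
Letting $\eta\to0$ proves the identity.

For (2), the kernel of $G_h$ on $\Omega\times\Omega$ depends only on the difference of its arguments. Let $\phi\psi\in\mathcal D$, and let $\phi_1\in C_c^\infty(\Omega)$ equal one near $\operatorname{supp}\phi$. Since $\|G_h\|_h\lesssim h^{-1/2}$,
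$$\tau_h(G_h\phi\,\psi(hD))=\tau_h(G_h\phi\,\psi(hD)\phi_1)+O(h^\infty).$$
The last trace is unchanged by a small common translation of $\phi$ and $\phi_1$. Hence so is $\int\gamma\phi\psi$. As $\Omega$ is connected, $\gamma$ is independent of $x$.

For (3), we have $0\le\sigma_n\overline g_n\le1$, and $\|G_h\|_h^2\le\|S_h\|_h^2+(2\pi h)^2N(1/h)$ is bounded. Proposition 2 applies. ∎

### 4.2 Upper bounds

We call $\gamma=\chi(|\xi|)+t$ *admissible* for an architecture if $t$ is a finite sum of terms from the following table. Here $\phi\in L^\infty(\Omega)$, $\psi\in C_c^\infty(\mathbb R^2\setminus0)$, $F\in C_c((0,\infty))$, $s\in\mathbb R$ and $x\wedge\xi=x_1\xi_2-x_2\xi_1$.

| Architecture | Terms |
|---|---|
| all linear maps | $\phi(x)\psi(\xi)$ |
| back-projection (2) | $\psi(\xi)$ |
| spectral (1), any $\Omega$ | $F(\lvert\xi\rvert)$ |
| spectral (1), disc | $F(\lvert\xi\rvert)\cos(s\,x\wedge\xi)$ |

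**Proposition 6.** If $\gamma$ is admissible for an architecture, then it contains reconstructions $R_h$ with $\mathcal E_h(R_h)\to J(\gamma)$.

*Proof.* In the first two cases, take
$$R_h=(2\pi h)^{-1/2}\,1_\Omega\operatorname{Op}_h(\gamma|\xi|^{1/2})V .$$
In the second case this is (2) with $\rho=|r|\,\gamma(hr\vec\theta)/(2\pi)$. On $L^2(\Omega)$, the operator $R_hA$ agrees with $G_h:=1_\Omega\operatorname{Op}_h(\gamma)$. The noise term in (15) equals $\int_{\mathcal P}|\gamma|^2|\xi|$.

In the spectral cases, define $G_h=R_hA$ by replacing $|\xi|$ with $h\Lambda$ in $\gamma$. On the disc, also replace $\cos(s\,x\wedge\xi)$ with the average $W_s$ of the rotations by $sh$ and $-sh$. The operator $W_s$ is diagonal in our basis, with entries $\cos(shj)$. Formula (11) for the rotation field, together with (6) and density, shows that $W_sT_h\sim\cos(s\,x\wedge\xi)\,t'$ whenever $T_h\sim t'\in L^2(\mathcal P)$. By Lemma 1(b), $S_h\sim1_\Omega\gamma|\xi|^{1/2}$. So the noise term tends to $\int_{\mathcal P}|\gamma|^2|\xi|$.

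In all cases $L_h=1_\Omega-G_h$ is uniformly bounded on $L^2(\mathbb R^2)$, and the bias term is $(2\pi)^2h^{2-\beta}\mathbb E\|L_hu\|^2$. For small $r$, split
$$u=\chi_ru+\psi_r(hD)u+(1-\chi_{1/r})u,\qquad \psi_r(hD)=\chi_{1/r}-\chi_r .$$

- In the first two cases $L_h\chi_r=0$. In the spectral cases there is $\eta>0$ with $L_hu_n=0$ for $h\lambda_n<\eta$, so the first part contributes $O(r^{4-\beta})$ in the limit, by Lemma 4.
- The last part contributes $O(r^{\beta-2})$, by (5).
- For the middle part, $L_h\psi_r(hD)\sim1_\Omega(1-\gamma)\psi_r$ and $L_h\psi_r(hD)C_h\sim1_\Omega(1-\gamma)\psi_ra$. Its contribution is therefore
$$\tau_h\big(L_h\psi_r(hD)C_h\psi_r(hD)L_h^*\big)\to\int_{\mathcal P}|1-\gamma|^2\psi_r^2a .$$

Apply the triangle inequality and let $r\to0$. ∎

### 4.3 The leading constants

We equip $\Omega\times S^1$ with the measure $dx\,d\omega$ and consider three conditional expectations of $m$:

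- $m_{\rm dir}(\omega)=|\Omega|^{-1}\int_\Omega m(x,\omega)\,dx$ is the average over positions.
- $m_{\rm bil}$ is the orthogonal projection of $m$ onto the billiard invariant functions, that is, its time average along the billiard flow.
- $\overline m$ is the mean of $m$ over $\Omega\times S^1$.

Further, we set
$$\alpha=\frac3{\beta+1},\qquad \kappa=\frac{(2\pi)^{\alpha-2}}{2(\beta+1)\sin\pi\alpha},\qquad I(f)=\int_{\Omega\times S^1}f^\alpha\,dx\,d\omega ,$$
and we normalize each error as $\hat e=e(\delta)/(\kappa\,\delta^{2-2\alpha})$.

**Theorem 7.** Under Assumption 1, the following hold as $\delta\to0$.

(a) $\hat e_{\rm lin}\to I(m)$ and $\hat e_{\rm fbp}\to I(m_{\rm dir})$.

(b) The spectral error satisfies
$$I(m_{\rm bil})\le\liminf\hat e_{\rm svd}\le\limsup\hat e_{\rm svd}\le I(\overline m).$$
The upper bound already holds for the Tikhonov-type coefficients
$$g_n=\frac{\sigma_n}{\sigma_n^2+\delta^2\lambda_n^\beta/\overline m}. \tag{16}$$

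(c) If the billiard in $\Omega$ is ergodic, then $\hat e_{\rm svd}\to I(\overline m)$. If $\Omega$ is a disc, then $\hat e_{\rm svd}\to I(m_{\rm bil})$.

*Proof.* Let $\mathcal A$ be a $\sigma$-algebra on $\Omega\times S^1$, and let $m_{\mathcal A}$ be the conditional expectation of $m$. If almost every $\gamma_r$ is $\mathcal A$-measurable, we may replace $m$ by $m_{\mathcal A}$ in $J(\gamma)$. Completing the square gives
$$J(\gamma)=J(\gamma^{\mathcal A})+\int_{\mathcal P}\big(m_{\mathcal A}|\xi|^{-\beta}+|\xi|\big)|\gamma-\gamma^{\mathcal A}|^2,\qquad \gamma^{\mathcal A}=\frac{m_{\mathcal A}}{m_{\mathcal A}+|\xi|^{\beta+1}}. \tag{17}$$
The minimum is
$$J(\gamma^{\mathcal A})=\int_{\Omega\times S^1}\int_0^\infty\frac{m_{\mathcal A}\,r^2}{m_{\mathcal A}+r^{\beta+1}}\,dr\,dx\,d\omega=\frac{\pi\,I(m_{\mathcal A})}{(\beta+1)\sin\pi\alpha}.$$
Since $h^{\beta-2}=(\delta^2/2\pi)^{1-\alpha}$, this value of $\mathcal E_h$ corresponds to $\hat e=I(m_{\mathcal A})$. Proposition 5, applied to optimal or almost optimal reconstructions, now gives all the lower bounds.

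For the upper bounds, note that $J(\chi(|\xi|))<\infty$. Hence $\gamma^{\mathcal A}-\chi(|\xi|)$ is square integrable for the weight in (17). This weight is bounded on each set $\eta\le|\xi|\le1/\eta$. After truncating to such a set, we can approximate $\gamma^{\mathcal A}-\chi(|\xi|)$ by terms from the first, second or third row of the table when $m_{\mathcal A}$ is $m$, $m_{\rm dir}$ or $\overline m$, respectively. Proposition 6 then gives (a) and the inequalities in (b). The ergodic case follows because $m_{\rm bil}=\overline m$.

On a disc of radius $R_0$, the flow conserves $p=x\wedge\omega$. On a level set of $p$, the reflection points advance by the angle $2\arccos(p/R_0)$, which is an irrational multiple of $\pi$ for almost every $p$. Thus the invariant functions are the functions of $p$. As $m$ is even in $\omega$, the minimizer $\gamma^{\mathcal A}$ depends only on $|\xi|$ and $|x\wedge\xi|$. By the Stone–Weierstrass theorem, the fourth row of the table suffices for the approximation. This proves (c).

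Finally, (16) means that $\sigma_ng_n=\gamma^*(h\lambda_n)$ with $\gamma^*(z)=\overline m/(\overline m+z^{\beta+1})$. Its rescaled error is
$$(2\pi h)^2\sum_n\Big((1-\gamma^*(h\lambda_n))^2h^{-\beta}\Pi_n+\gamma^*(h\lambda_n)^2h\lambda_n\Big).$$
By Lemmas 1(b) and 4, the indices with $z\le h\lambda_n<2z$ contribute $O(\min(z^3,z^{2-\beta}))$, uniformly in $h$. So the contribution of $h\lambda_n\notin[\eta,1/\eta]$ tends to zero with $\eta$. The remaining terms are bounded by the total error of any admissible radial filter that equals $\gamma^*$ on $[\eta,1/\eta]$. Such filters can be chosen with $J\to J(\gamma^*)$ as $\eta\to0$, and Proposition 6 completes the proof. ∎

**Remark 1.** We have allowed one coefficient per singular function. If the coefficients of a multiple singular value are tied together, as in [1, Remark 1], then (b) and the ergodic case remain true, because (16) depends only on $\sigma_n$. The upper bound on the disc uses separate coefficients for different angular frequencies.

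## 5 Comparison for Different Fields of View

### 5.1 Datasets

We verify Assumption 1 for two models, both with supports in a fixed compact subset of $\Omega$ and not identically zero.

The first is a sum of $M$ independent copies of $b\,1_{z+sE}$, in the spirit of the synthetic data of [1]. The contrast $b$ is bounded. The centred ellipse $E$ has semi-axes in a compact subset of $(0,\infty)$. The scale $s$ has a density with compact support in $(0,\infty)$, and the centre $z$ has a density $p\in C_c^\infty$. These four variables are independent. Let $y_\omega\in\partial E$ be the point with outer normal $\omega$, and let $\varrho(\omega)$ be the radius of curvature there.

The second is a texture $u=\phi Z$ with real $\phi\in C_c^\infty(\Omega)$. Here $Z$ is a centred stationary field whose covariance operator is the Fourier multiplier $P(\xi)=w(\xi/|\xi|)\langle\xi\rangle^{-\beta}$, where $2<\beta<4$ and $w\ge0$ is continuous and even.

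**Proposition 8.** Both models satisfy Assumption 1. For the ellipses, $\beta=3$ and
$$m(x,\omega)=2\pi M\,\mathbb E\big[b^2s\varrho(\omega)\big(p(x-sy_\omega)+p(x+sy_\omega)\big)\big].$$
For the textures, $m(x,\omega)=\phi(x)^2w(\omega)$.

*Proof.* Two different ellipses contribute to the kernel of $C$ the product of their means, which is smooth and compactly supported. Their contribution to $c$ therefore decays rapidly. A single ellipse contributes
$$\mathbb E\Big[b^2\,\overline{\hat1_{sE}(\xi)}\int_{sE}p(x-y)e^{-iy\cdot\xi}\,dy\Big].$$
For smooth $q$, the divergence theorem and stationary phase give
$$\int_{sE}q(y)e^{-i\lambda y\cdot\omega}dy=\frac{\sqrt{2\pi s\varrho(\omega)}}{\lambda^{3/2}}\sum_\pm q(\pm sy_\omega)\,e^{\mp i(\lambda s\,y_\omega\cdot\omega-3\pi/4)}+O(\lambda^{-2}),$$
uniformly in the parameters. Applying this to both factors gives $|c|\lesssim\langle\xi\rangle^{-3}$. The terms with equal signs yield $m$. The others contain $e^{\pm2i\lambda s\,y_\omega\cdot\omega}$, and their expectations tend to zero by the Riemann–Lebesgue lemma in $s$.

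For the textures, $c(x,\xi)=(2\pi)^{-2}\phi(x)\int e^{ix\cdot\eta}P(\xi+\eta)\hat\phi(\eta)\,d\eta$. The claim follows from $\langle\xi+\eta\rangle^{-\beta}\lesssim\langle\xi\rangle^{-\beta}\langle\eta\rangle^\beta$ and dominated convergence. ∎

For the ellipses, all three errors are thus of exact order $\delta^{1/2}$. If the orientation of $E$ is uniformly distributed and independent of its semi-axes, then $m_{\rm dir}$ is constant.

### 5.2 Results

**Corollary 9.** Let Assumption 1 hold.

(i) If the billiard in $\Omega$ is ergodic, as for the stadium [21], then
$$\lim_{\delta\to0}\frac{e_{\rm svd}}{e_{\rm fbp}}=\frac{I(\overline m)}{I(m_{\rm dir})}\ge1,$$
with equality exactly when $m_{\rm dir}$ is constant.

(ii) Let $\Omega$ be a simple polygon whose angles are rational multiples of $\pi$, such as a square. Then $\liminf e_{\rm svd}/e_{\rm fbp}\ge1$. The inequality is strict unless $m_{\rm dir}$ is invariant under reflection in every side. If $m_{\rm dir}$ is constant, the ratio tends to one.

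(iii) Let $\Omega$ be the unit disc, let the images be supported in $|x|\le r_0<1$, and let $m_{\rm dir}$ be constant. Then
$$\lim_{\delta\to0}\frac{e_{\rm svd}}{e_{\rm fbp}}=\frac{I(m_{\rm bil})}{I(\overline m)}<\min\{1,4r_0/\pi\}^{1-\alpha}.$$

*Proof.* Since $0<\alpha<1$, Jensen's inequality shows that taking a conditional expectation strictly increases $I$, unless it leaves the function unchanged. With Theorem 7 this gives (i).

For (ii), let $\Gamma$ be the finite group generated by the linear parts of the reflections in the sides. Kerckhoff, Masur and Smillie [22] proved that the flow on $\Omega\times\Gamma\omega$ is ergodic for almost every $\omega$. Hence $m_{\rm bil}$ is the $\Gamma$-average of $m_{\rm dir}$, and the claims follow from Theorem 7(a) and (b).

In (iii), $m_{\rm bil}$ vanishes outside the invariant set $\{|x\wedge\omega|\le r_0\}$. This set has relative measure $q<\min\{1,4r_0/\pi\}$. Hölder's inequality gives $I(m_{\rm bil})\le q^{1-\alpha}I(\overline m)$. ∎

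Either method can win by an arbitrarily large factor. For the spectral filter, let $r_0\to0$ in (iii). For back-projection, take textures in (i) with $w$ concentrated near two opposite directions.

The advantage on the disc is also unstable. For fixed images, $I(m_{\rm dir})$ depends on $\Omega$ only through its area. If the disc in (iii) is replaced by a stadium with arbitrarily short straight sides, the constant of back-projection hardly changes, but the limiting ratio jumps to one.

## 6 Conclusions & Outlook

The two learned regularizations converge at the same rate, and their constants reflect which information about the images they can represent. On an ergodic field of view, the whole learned sequence $(\Pi_n)$ can be replaced by the two numbers $\beta$ and $\overline m$ without changing the leading error. The same holds for isotropic data on a square, where the two methods are asymptotically tied. This is consistent with the explanation in [1] that the gap observed there comes from discretization. On a disc, the spectral filter also learns how much detail lies on the lines at each distance from the centre, which back-projection cannot use.

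For other non-ergodic domains, Theorem 7 in general only encloses the spectral constant in an interval. Determining it for anisotropic data on the square would require finer information on individual singular functions. The case $\beta\ge4$ also remains open, since the boundary term of Lemma 3 is then no longer negligible in our estimates.
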